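# Efficient Instrumental Variable Analysis via Equilibria of the Neural Variational Method of Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepGMM and its generalization, the neural variational method of moments (VMM), estimate a structural parameter by playing a zero-sum game against a neural critic. Bennett and Kallus proved semiparametric efficiency when the critic carries a kernel regularizer. They conjectured that simpler regularizers suffice for suitable network classes. We prove this conjecture for smooth residuals. A wide ReLU critic with a bound on its weights attains Chamberlain's bound without any regularizer. One explicit weight bound works for every distribution in the model, and the optimal instruments need no smoothness. Bounding the number of units instead does not work: on one fixed distribution, the estimator is inefficient for every width $o(n)$. When the response function is also a network, we give conditions under which plug-in estimates of its linear functionals are efficient, without debiasing, closedness or source conditions. The proofs transfer an equilibrium of the neural game to an oracle game.

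## 1 Introduction

Instrumental variable (IV) analysis recovers causal effects from confounded data. Like many structural models, it rests on a conditional moment restriction, which supplies one estimating equation for each function of the instrument. The choice among these equations determines the precision of the estimate. In a study across hospitals, for example, an instrument may be strong at some sites and weak at others, and outcomes may be far noisier for some patients. Chamberlain (1987) identified the best choice, but it depends on unknown conditional means and variances.

DeepGMM (Bennett, Kallus and Schnabel, 2019) lets a neural critic make the choice. Its payoff is a variational form of the optimally weighted generalized method of moments (GMM) of Hansen (1982), so efficiency is the purpose of its design. Bennett and Kallus (2023) placed it in the VMM family. They proved efficiency for kernel critics, and for neural critics with a kernel-based regularizer. Simpler choices, such as a quadratic penalty on the critic's outputs or no penalty, perform well in experiments. Section 9 of their paper conjectures that efficiency extends to simpler regularizers under appropriate conditions on the network classes. It also leaves open models with infinite-dimensional components.

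Our attention to local minimax points comes from the federated GMM of Geetika, Tyagi and Chatterjee (2025). They start at a local minimax point of the server's game. By bounding the mismatch between derivatives, they turn it into an approximate equilibrium of each client's game, and they study consistency there. Our proofs make a similar comparison, with an *oracle* whose critic uses only the optimal instruments. Stationarity in the oracle's game is the efficient estimating equation. Three difficulties arise:

- **(A)** The critic's problem is non-concave, and a local solution need not test the direction of the optimal instruments.
- **(B)** The mismatch between the two games must be $o_p(n^{-1/2})$. The trained critic fits noise and can be much larger than $n^{-1/2}$.
- **(C)** The optimal instruments may lie outside every network class and may be approximable only arbitrarily slowly.

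Our contributions are as follows.

1. We show that local minimax points with an unused block of units are equilibria in function space (Theorem 1).
2. We prove that neural VMM with a weight-bounded critic is efficient, with no regularizer or with the output regularizer (Theorem 2). This establishes the conjecture for smooth residuals.
3. We extend the result to linear functionals in nonparametric IV, where both players are networks (Theorem 3).
4. We show that a width-bounded critic can be inefficient, even when it can represent the optimal instrument exactly (Theorem 4).

### 1.1 Related work

Efficient estimators can be built from estimated instruments (Newey, 1990) or from growing linear spaces of instruments (Ai and Chen, 2003; Donald, Imbens and Newey, 2003). A network with frozen hidden layers falls in the second group. The question here concerns critics whose hidden layers are trained.

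Dikkala et al. (2020) give convergence rates for adversarial estimators. Metzger (2022) develops asymptotic normality for adversarial sieve estimators, including neural sieves, under smoothness and approximation-rate conditions. For nonparametric IV, Chen and Pouzo (2015) analyse sieve plug-in estimators under rate conditions. Bennett et al. (2022, 2023) use debiasing together with strong identification or source conditions. The latter paper also assumes *closedness*, meaning that the critic class contains the conditional expectations of the learner's errors. Both allow an unidentified response function, which we do not.

Several of our tools are known. The convex view of wide networks is that of Bach (2017), and the zero-block optimality test is due to Haeffele and Vidal (2017). Gaussian concentration for convex least squares appears in Chatterjee (2014). Sign symmetry is a classical route to unbiasedness (Kakwani, 1967). A penalty of order $1/n$ combined with a Donsker condition gives efficient estimators in exogenous regression (Hirshberg and Wager, 2021).

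Two features separate our results from this literature:

- **(a)** Theorem 2 covers fully trained critics, with no kernel and no approximation rate for the optimal instruments.
- **(b)** Theorem 3 concerns the output of the game itself. Its first two parts place no restriction on the degree of ill-posedness.

## 2 Preliminaries

We observe i.i.d. copies $O_1,\dots,O_n$ of $O$. The instrument $Z$ is a function of $O$ with compact support $\mathcal Z\subset\mathbb R^d$. A residual $\rho(\theta)=\rho(O;\theta)\in\mathbb R^s$ satisfies

$$\mathbb E[\rho(\theta_0)\mid Z]=0. \tag{1}$$

Write $\mathbb E_n$ for the sample mean. When applied to an estimated function, $\mathbb E$ integrates over a fresh observation only. Put

$$\Sigma(Z)=\mathbb E[\rho(\theta_0)\rho(\theta_0)^\top\mid Z],\qquad D(Z)=\mathbb E[\nabla\rho(\theta_0)\mid Z],\qquad \Omega=\mathbb E[D^\top\Sigma^{-1}D].$$

**Assumption 1 (Smoothness).** The set $\Theta\subset\mathbb R^p$ is compact and convex, with $\theta_0$ in its interior. The residual is twice continuously differentiable in $\theta$. It and its first two derivatives are uniformly bounded.

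**Assumption 2 (Identification).** Only $\theta_0$ satisfies (1). The matrix $\Omega$ is nonsingular, and $\Sigma(Z)\succeq cI$ for some $c>0$.

For functions of $Z$, define

$$\langle u,v\rangle=\mathbb E[u^\top\Sigma v],\qquad \|u\|_\Sigma^2=\langle u,u\rangle,\qquad G_n(u)=\sqrt n\,\mathbb E_n[u^\top\rho(\theta_0)].$$

The optimal instruments are $q_a^*=\Sigma^{-1}D\Omega^{-1}e_a$, where $e_1,\dots,e_p$ is the standard basis. We call $\hat\theta$ *efficient* if

$$\sqrt n(\hat\theta-\theta_0)_a=-G_n(q_a^*)+o_p(1),\qquad a=1,\dots,p. \tag{2}$$

This expansion characterizes regular estimators that attain the efficiency bound (van der Vaart, 1998, Lemma 25.23). It gives $\sqrt n(\hat\theta-\theta_0)\Rightarrow N(0,\Omega^{-1})$. All estimators are taken to be measurable functions of the sample.

## 3 Neural Variational Method of Moments

### 3.1 The critic

Fix a depth $L\ge2$ and positive layer widths. A *block* is the network

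$$b(z;\omega)=W_L\operatorname{ReLU}\big(W_{L-1}\cdots\operatorname{ReLU}(W_1(z,1))\big),\qquad \omega=(W_1,\dots,W_L),$$

with values in $\mathbb R^s$. Let $|\omega|$ be the Euclidean norm of its weights. The critic class is

$$\mathcal F_n=\Big\{f_\tau=\sum_{j=1}^{m}b(\cdot\,;\tau_j):\ c(\tau):=\sum_{j=1}^m|\tau_j|^L\le B_n\Big\}. \tag{3}$$

For $L=2$, this is an ordinary one-hidden-layer network whose squared weights sum to at most $B_n$.

The *atoms* $b(\cdot\,;\omega)$ with $|\omega|=1$ form a symmetric family that is Lipschitz in $\omega$. Their closed convex hull $\mathcal K\subset C(\mathcal Z;\mathbb R^s)$ is compact in the supremum norm. Define

$$\mathcal F=\bigcup_{t>0}t\mathcal K,\qquad \|f\|=\min\{t\ge0:f\in t\mathcal K\}.$$

Homogeneity gives $\|f_\tau\|\le c(\tau)$. The space $\mathcal F$ contains every single ReLU unit in every output coordinate. It is therefore dense in $L^2(Z)$ (Leshno et al., 1993).

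### 3.2 The game

Given a pilot estimate $\tilde\theta\in\Theta$ and a coefficient $\alpha_n\ge0$, the payoff is

$$U(\theta,f)=\mathbb E_n[f^\top\rho(\theta)]-\tfrac14\mathbb E_n[(f^\top\rho(\tilde\theta))^2]-\alpha_n\mathbb E_n|f|^2. \tag{4}$$

The *neural VMM estimator* minimizes $\sup_{f\in\mathcal F_n}U(\theta,f)$ over $\Theta$. The choice $\alpha_n=0$ gives the DeepGMM payoff. Throughout, $R=R_n=\sqrt nB_n$.

### 3.3 A neural learner

In nonparametric IV the parameter is a function $g$, and $\rho(g)=Y-g(X)$. Let $X$ have compact support in a Euclidean space. Build networks $g_\theta$ and a normed space $\mathcal G$ on that support as in Section 3.1. With a pilot $\tilde g$, the payoff is

$$U(g,f)=\mathbb E_n[f(Y-g)]-\tfrac14\mathbb E_n[f^2(Y-\tilde g)^2]+\frac Rn\|g\|^2. \tag{5}$$

In the game over network weights, $c(\theta)^2$ replaces $\|g\|^2$.

## 4 Efficient Equilibrium Solutions

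### 4.1 The sequential game

**Definition 1 (Local minimax point; Jin, Netrapalli and Jordan, 2020).** A feasible pair $(\hat\theta,\hat\tau)$ is a local minimax point if there is a function $\eta$, with $\eta(\delta)\to0$ as $\delta\to0$, such that

$$U(\hat\theta,f_\tau)\le U(\hat\theta,f_{\hat\tau})\le\max_{|\tau'-\hat\tau|\le\eta(\delta)}U(\theta,f_{\tau'})$$

for all small $\delta$ and all feasible $\theta,\tau$ within $\delta$ of $\hat\theta,\hat\tau$. The maximum is over feasible $\tau'$.

**Definition 2 (Equilibrium).** A *best response* to $\theta$ maximizes $U(\theta,\cdot)$ over $B_n\mathcal K$. An equilibrium of (4) is a pair $(\hat\theta,\hat f)$ such that $\hat f$ is a best response and $\nabla_\theta U(\hat\theta,\hat f)=0$. An equilibrium of (5) is a saddle point on $\mathcal G\times B_n\mathcal K$.

Call a block *idle* if all its weights are zero.

**Theorem 1 (Equilibria).**

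*(a) Consider (4) under Assumption 1. A local minimax point with $\hat\theta$ interior and an idle critic block gives an equilibrium. If $m\ge ns+1$, every interior neural VMM estimate is part of an equilibrium.*

*(b) Consider (5). A local minimax point with an idle block in each network gives an equilibrium. Such a point exists if both networks have at least $n+2$ blocks.*

The proof is in Appendix A.2.

### 4.2 Transfer to the oracle game

Rescale the critic as $\varphi=\sqrt nf$ and define

$$M_\theta(u)=\sqrt n\,\mathbb E_n[u^\top\rho(\theta)],\qquad C_n(u,v)=\mathbb E_n[u^\top\rho(\tilde\theta)\rho(\tilde\theta)^\top v]+4\alpha_n\mathbb E_n[u^\top v],$$

$$\Phi(\theta)=\max_{\varphi\in R\mathcal K}\{M_\theta(\varphi)-\tfrac14C_n(\varphi,\varphi)\}.$$

For (5), we use the same notation with $g$ in place of $\theta$ and $\alpha_n=0$.

Let $\mathcal E$ be the space of linear functionals on $\mathcal F$ that are continuous on $\mathcal K$ in the supremum norm. With $\|\ell\|_*=\max_{\mathcal K}|\ell|$, it is a closed subspace of $C(\mathcal K)$, hence a separable Banach space.

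**Lemma 1 (Transfer).** *If $\hat\varphi$ attains $\Phi(\theta)$, then $C_n(\hat\varphi,\hat\varphi)\le4\Phi(\theta)$ and*

$$\big|M_\theta(q)-\tfrac12C_n(q,\hat\varphi)\big|\le\|q\|\,\Phi(\theta)/R\qquad\text{for all }q\in\mathcal F. \tag{6}$$

*Moreover, with $H(x)=\min(x^2,Rx)$,*

$$H(\|M_\theta\|_*)\le\Big(2+\max_{u\in\mathcal K}C_n(u,u)\Big)\Phi(\theta). \tag{7}$$

Consider the game whose critics are the linear combinations of $q_1^*,\dots,q_p^*$. Its zero critic is stationary exactly when $M_\theta(q_a^*)=0$ for all $a$. We will show that $\Phi(\hat\theta)=o_p(R)$. By (6), what remains is the gradient mismatch $C_n(q,\hat\varphi)$ for $q$ near $q_a^*$.

Cauchy–Schwarz is too weak for this purpose, since $\|\hat\varphi\|_\Sigma$ may diverge. The next lemma gives a bound that does not depend on $R$. Let $G$ be the Gaussian limit of $G_n$ in $\mathcal E$; its covariance is $\langle\cdot,\cdot\rangle$.

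**Lemma 2 (Mismatch).** *Let $\mathcal N\subset\mathcal F$ be a subspace with $\mathcal N\cap\mathcal K$ closed, and let $\alpha\ge0$. For $\ell\in\mathcal E$, let $\varphi_R(\ell)$ be the maximizer over $\mathcal N\cap R\mathcal K$ of*

$$\Lambda(\ell,\varphi)=\ell(\varphi)-\tfrac14\|\varphi\|_\Sigma^2-\alpha\mathbb E|\varphi|^2.$$

*Then, for every $v\in L^2(Z)$ and every $R>0$,*

$$\mathbb E_G\langle v,\varphi_R(G)\rangle^2\le4\|v\|_\Sigma^2.$$

Both lemmas are proved in Appendix A.3.

### 4.3 Efficiency

The following is our main result.

**Theorem 2 (Efficiency of neural VMM).** *Let Assumptions 1 and 2 hold, and let $\sqrt nB_n\to\infty$. Suppose that one of the following holds.*

*(a) $B_n=n^{-1/2+o(1)}$, $\alpha_n\to0$, and $\tilde\theta-\theta_0=O_p(n^{-c})$ for some $c>0$.*

*(b) $B_n=O(1)$, $\alpha_n=O(n^{-1/2})$, $\tilde\theta-\theta_0=O_p(n^{-1/2})$, and $q_1^*,\dots,q_p^*\in\mathcal F$.*

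*Then $\hat\theta$ is efficient along every sequence of equilibria with $\hat\theta\to_p\theta_0$. If $m\ge ns+1$, the neural VMM estimator is consistent and efficient.*

The proof is in Appendix A.4.

**Remark 1.** The proof also shows that $B_n=n^{-1/2}$, $\alpha_n=0$ and an arbitrary pilot give a $\sqrt n$-consistent estimator. A second pass with $B_n=n^{-1/2}\log n$ is then efficient for every distribution satisfying Assumptions 1 and 2. No regularity of $D(z)$ or $\Sigma(z)$ as functions of $z$ is needed.

**Remark 2.** Suppose $Z$ includes a client label, sampled with probabilities $\pi_i$. Then (4) is a sample-size-weighted average of the clients' payoffs. Theorem 2 attains the combined information $\sum_i\pi_i\Omega_i$, even if instrument strength and noise differ across clients.

### 4.4 Functionals of a neural response function

Let $Tv=\mathbb E[v(X)\mid Z]$, and let $\psi$ be a known linear functional on $\mathcal G$. Define

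$$\mathcal Q=\{q\in L^2(Z):\mathbb E[qv]=\psi(v)\ \ \forall v\in\mathcal G\},\qquad \mathcal N=\{u\in\mathcal F:\mathbb E[uv]=0\ \ \forall v\in\mathcal G\}.$$

**Assumption 3 (Nonparametric IV).** The outcome is bounded, and $\mathbb E[Y-g_0(X)\mid Z]=0$ for some $g_0\in\mathcal G$. The operator $T$ is injective on $\mathcal G$, and $\Sigma(Z)\ge c>0$.

**Assumption 4 (Realizability).** The set $\mathcal Q\cap\mathcal F$ is nonempty.

Let $q^*$ be the element of least $\|\cdot\|_\Sigma$ norm in $\mathcal Q$. Let $q^\circ$ be the element of least norm in the $L^2$ closure of $\mathcal Q\cap\mathcal F$. The Riesz representation theorem gives

$$\|q^*\|_\Sigma^2=\sup_{v\in\mathcal G\setminus\{0\}}\frac{\psi(v)^2}{\mathbb E[(Tv)^2/\Sigma]}.$$

This is the supremum of Chamberlain's bounds over the submodels $g_0+tv$. It is the efficiency bound for $\psi(g_0)$; see Ai and Chen (2012) and Severini and Tripathi (2012).

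Call a pilot *admissible* if $\|\tilde g\|=O_p(1)$ and $\|\tilde g-g_0\|_\infty\to_p0$.

**Theorem 3 (Plug-in efficiency).** *Let Assumptions 3 and 4 hold, and fix any rule for selecting an equilibrium $(\hat g,\hat f)$ of (5). The estimate obtained with $R=1$ and $\tilde g=0$ is an admissible pilot. Moreover,*

$$\sqrt n\,\big(\psi(\hat g)-\psi(g_0)\big)=G_n(q^\circ)+o_p(1) \tag{8}$$

*in each of the following cases.*

*(a) $\mathcal N=\{0\}$, $R=1$ and $\tilde g=0$.*

*(b) The pilot is admissible, $R_n\to\infty$ and $R_n\le\bar R_n$. Here $\bar R_n\to\infty$ is a sequence that may depend on the distribution, $\psi$, the pilot and the selection rule.*

*(c) The pilot is admissible, $q^*\in\mathcal F$, $R\to\infty$, $R=o(\sqrt n)$, and for some $v_n\in\mathcal G$,*

$$R\|\tilde g-g_0\|_{L^2}^2=O_p(1),\qquad R\|\Sigma q^*-Tv_n\|_{L^2}^2=O(1),\qquad R\|v_n\|=o(\sqrt n).$$

*In these cases $\psi(\hat g)$ is efficient exactly when $q^\circ=q^*$. In particular, it is efficient when $q^*\in\mathcal F$.*

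The proof is in Appendix A.5.

**Remark 3.** If the adjoint of $T$ is injective, then $\mathcal Q$ is a single point. Part (a) then gives efficiency with no tuning, however ill-posed the problem is.

**Remark 4.** The proof does not need $\mathcal G$ to be dense. It applies to any symmetric compact family of learner atoms that is Lipschitz in a bounded Euclidean parameter. It therefore covers the coefficients $\beta$ in a partially linear response $\beta^\top x_1+g_2(x_2)$ with a neural nuisance $g_2$.

### 4.5 Critics of limited width

For a scalar instrument, consider networks with $k$ units, an affine term and unrestricted weights:

$$\mathcal S_k=\Big\{a+bz+\sum_{j=1}^ka_j(z-t_j)_+\Big\}.$$

**Theorem 4 (Inefficiency).** *There is a linear model with $p=s=d=1$, satisfying Assumptions 1 and 2, for which the following holds. The optimal instrument $q^*$ belongs to $\mathcal F$, and to $\mathcal S_k$ for all large $k$. Take any widths $1\le k_n=o(n)$, any $\alpha_n\ge0$, and the exact pilot $\tilde\theta=\theta_0$. Then every minimizer $\hat\theta$ of $\sup_{f\in\mathcal S_{k_n}}U(\theta,f)$ satisfies*

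$$\liminf_{n\to\infty}\mathbb P\big(\sqrt n(\hat\theta-\theta_0)+G_n(q^*)\ge1\big)>0.$$

The proof is in Appendix A.6. The critic spends all but five of its units fitting noise in a region where the instrument is irrelevant. On the same distribution, the weight-bounded critic is efficient by Theorem 2. Thus the conjecture does need a condition on the network classes, and containing the optimal instrument is not enough.

## An Open Problem

The tuning in Theorem 2(a) and Theorem 3(a) does not depend on the distribution. In overidentified nonparametric models, Theorem 3(b) allows a range of weight bounds that does, and Theorem 3(c) makes a range explicit only under additional conditions. We do not know whether a data-driven weight bound is efficient under Assumptions 3 and 4 and $q^*\in\mathcal F$ alone. Our results also concern equilibria only. We make no claim about the time that gradient descent ascent needs to reach them.

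# Appendix

## A Proofs

### A.1 Empirical process facts

**(E1)** A bounded class that is Lipschitz in a bounded Euclidean parameter is Donsker. So is its uniformly closed convex hull (van der Vaart and Wellner, 1996, Theorems 2.7.11, 2.10.2 and 2.10.3).

Apply this to products of finitely many atoms with coefficients $\rho(\theta)$, $\nabla\rho(\theta)$, $\rho(\theta)\rho(\theta)^\top$ or powers of $Y$. By multilinearity, the atoms may be replaced by arbitrary elements of the unit balls of $\mathcal F$ and $\mathcal G$. On each resulting class, $\sqrt n(\mathbb E_n-\mathbb E)$ is uniformly $O_p(1)$. It is uniformly $o_p(1)$ on elements whose supremum norms tend to zero in probability. In particular, $G_n\Rightarrow G$ in $\mathcal E$.

**(E2)** On $\mathcal K$, convergence in $\|\cdot\|_\Sigma$ implies uniform convergence. Indeed, $\mathcal K$ is compact and its inclusion in $L^2(Z)$ is continuous and injective.

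**(E3)** We always have $0\le\Phi(\theta_0)\le R\|G_n\|_*$. If the pilot is consistent (admissible, for (5)) and $\alpha_n\to0$, then $C_n\to_p\langle\cdot,\cdot\rangle$ uniformly on $\mathcal K^2$ by (E1). If also $R\to\infty$, then

$$\Phi(\theta_0)=o_p(R).$$

To see this, let $Ru_n$ attain $\Phi(\theta_0)$. Then

$$0\le\Phi(\theta_0)/R=G_n(u_n)-\tfrac R4C_n(u_n,u_n).$$

Hence $C_n(u_n,u_n)=O_p(1/R)$. By (E2), $\|u_n\|_\infty\to_p0$, and by (E1), $G_n(u_n)\to_p0$.

**(E4)** We use Proposition 1 of Berthet and Mason (2006) in the following form. Let a pointwise measurable, uniformly bounded class have uniform $L^2$ covering numbers at most $C\epsilon^{-\nu}$. Then, for each $n$, its empirical process can be coupled with its limiting Gaussian process at supremum distance $O_p(n^{-c})$, for some $c>0$.

The functions $a^\top\rho(\theta_0)$, with $a$ an atom, form such a class. The norm $\|\cdot\|_*$ equals the supremum over atoms. We may therefore assume $\|G_n-G\|_*=O_p(n^{-c})$, with a copy of $G$ that depends on $n$.

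### A.2 Proof of Theorem 1

*Representation.* The restrictions of the atoms to the sample form a compact subset of $\mathbb R^{ns}$. By Carathéodory's theorem, every $f\in\mathcal F$ agrees on the sample with a network having at most $ns+1$ nonzero blocks and $c(\tau)=\|f\|$. For $m\ge ns+1$, it follows that $n\sup_{\mathcal F_n}U(\theta,\cdot)=\Phi(\theta)$ in (4).

*The critic.* Let $\hat f=f_{\hat\tau}$ be a local maximizer with an idle block, and let $a=b(\cdot\,;\omega)$ be an atom. Scale the other blocks by $(1-t)^{1/L}$ and set the idle block to $(tB_n)^{1/L}\omega$. This feasible path starts at $\hat\tau$ and represents $(1-t)\hat f+tB_na$.

The derivative of the payoff at $\hat f$ toward $B_na$ is therefore nonpositive. By linearity and continuity, the same holds toward every point of $B_n\mathcal K$. The payoff is concave in $f$, so $\hat f$ is a best response.

Consequently, along any continuous path $\theta_t$ starting at $\hat\theta$, Definition 1 supplies $\tau_t\to\hat\tau$ with

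$$U(\theta_t,f_{\tau_t})\ge U(\hat\theta,\hat f)\ge U(\hat\theta,f_{\tau_t}). \tag{9}$$

*Part (a).* Take $\theta_t=\hat\theta+tv$ in (9), divide the difference of the outer terms by $t$, and let $t\downarrow0$. We get $v^\top\nabla_\theta U(\hat\theta,\hat f)\ge0$ for every $v$, so the gradient vanishes.

Next let $\hat\theta$ be an interior minimizer of $\Phi$, and let $f_t$ be a best response to $\hat\theta+tv$. Then $U(\hat\theta+tv,f_t)\ge U(\hat\theta,f_t)$. Any cluster point $f$ as $t\downarrow0$ is a best response to $\hat\theta$ with $v^\top\nabla_\theta U(\hat\theta,f)\ge0$.

The best responses form a compact convex set, and the gradient is linear in $f$. Their gradients thus form a compact convex set that cannot be strictly separated from zero. Hence this set contains zero.

*Part (b).* Put $\mu=R/n$ and $c=c(\hat\theta)$. For an atom $a$ and $\beta\ge0$, the idle learner block gives a path representing $(1-t)\hat g+t\beta a$ at cost $(1-t)c+t\beta$. Differentiating (9) gives

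$$-\mathbb E_n[\hat f(\beta a-\hat g)]+2\mu c(\beta-c)\ge0.$$

By convex combinations and limits, we may replace $\beta a$ by any $g$ with $\|g\|=\beta$. Since $\beta^2-c^2\ge2c(\beta-c)$ and $c\ge\|\hat g\|$, we obtain $U(g,\hat f)\ge U(\hat g,\hat f)$.

For existence, comparison with $g=0$ shows that the learner's best responses lie in a fixed ball of $\mathcal G$. Sion's minimax theorem on that ball and $B_n\mathcal K$ gives a saddle point. Represent both functions as above, leaving one block idle in each network. Neither player can improve by changing its weights, so the pair is a local minimax point. ∎

### A.3 Proofs of Lemmas 1 and 2

*Lemma 1.* Let $r=M_\theta-\frac12C_n(\cdot,\hat\varphi)$. Optimality gives $r(\varphi)\le r(\hat\varphi)$ on $R\mathcal K$. Therefore

$$0\le R\|r\|_*=r(\hat\varphi)=\Phi(\theta)-\tfrac14C_n(\hat\varphi,\hat\varphi),$$

which proves the first two claims.

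For (7), put $x=\|M_\theta\|_*$ and $c_n=\max_{\mathcal K}C_n(u,u)$. Then $\Phi(\theta)\ge tx-c_nt^2/4$ for $0\le t\le R$. Take $t=\min(2x/c_n,R)$, or $t=R$ if $c_n=0$. ∎

*Lemma 2.* The maximizer exists by compactness. Strong concavity gives uniqueness and, for every feasible $\varphi$,

$$\Lambda(\ell,\varphi_R(\ell))-\Lambda(\ell,\varphi)\ge\tfrac14\|\varphi-\varphi_R(\ell)\|_\Sigma^2. \tag{10}$$

Adding two such inequalities yields

$$\tfrac12\|\varphi_R(\ell)-\varphi_R(\ell')\|_\Sigma^2\le(\ell-\ell')\big(\varphi_R(\ell)-\varphi_R(\ell')\big)\le2R\|\ell-\ell'\|_*. \tag{11}$$

Choose an orthonormal basis $u_1,u_2,\ldots\in\mathcal F$ of $L^2(Z)$ for $\langle\cdot,\cdot\rangle$. For $x\in\mathbb R^j$, set $\ell_x=\sum_{i\le j}x_i\langle u_i,\cdot\rangle$.

By the first inequality in (11), the map $x\mapsto\langle v,\varphi_R(\ell_x)\rangle$ is $2\|v\|_\Sigma$-Lipschitz. It is odd, because the feasible set is symmetric. At a standard Gaussian vector it therefore has mean zero. The Gaussian Poincaré inequality bounds its second moment by $4\|v\|_\Sigma^2$.

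The variables $\xi_i=G(u_i)$ are independent standard Gaussians and determine $G$ almost surely. Also $\ell_{(\xi_1,\dots,\xi_j)}=\mathbb E[G\mid\xi_1,\dots,\xi_j]$. Since $\mathbb E\|G\|_*<\infty$ by Fernique's theorem, these conditional expectations converge to $G$ almost surely in $\mathcal E$. The continuity in (11) and Fatou's lemma finish the proof. ∎

### A.4 Proof of Theorem 2

Write $h=\sqrt n(\hat\theta-\theta_0)$. In both cases $R=O(\sqrt n)$.

**Step 1: identification.** The map $u\mapsto\mathbb E[D^\top u]$ sends $L^2(Z)$ onto $\mathbb R^p$. It therefore sends the dense subspace $\mathcal F$ onto $\mathbb R^p$. Fix $q_1,\dots,q_p\in\mathcal F$ with $\mathbb E[D^\top q_a]=e_a$.

For some $c>0$ and all $\theta\in\Theta$,

$$\sup_{u\in\mathcal K}|\mathbb E[u^\top\rho(\theta)]|\ge c|\theta-\theta_0|.$$

Near $\theta_0$, this follows by testing with the $q_a$ and expanding. Away from $\theta_0$, the left side is continuous, and it is positive by identification and density; compactness then applies.

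By (E1), $|h|\le C\|M_{\hat\theta}\|_*+O_p(1)$. We have $H(x+y)\le4H(x)+4H(y)$, and $H(Cx)\le C^2H(x)$ for $C\ge1$. So (7) gives, for any estimator,

$$H(|h|)\le C\Phi(\hat\theta)+O_p(1). \tag{12}$$

For the neural VMM estimator, $\Phi(\hat\theta)\le\Phi(\theta_0)=O_p(R)$. Thus $|h|=O_p(\sqrt R)$ whenever $R\ge1$, for any pilot. This proves consistency and the first claim of Remark 1. By Theorem 1, the estimator is part of an equilibrium with probability tending to one.

It remains to treat a consistent sequence of equilibria $(\hat\theta,\hat f)$. Put $\hat\varphi=\sqrt n\hat f$.

**Step 2: the value of the game.** Lemma 1 gives

$$\tfrac14C_n(\hat f,\hat f)\le\Phi(\hat\theta)/n\le B_n\|M_{\hat\theta}\|_*/\sqrt n\to_p0.$$

Since $B_n=O(1)$, (E2) and (E3) imply $\|\hat f\|_\infty\to_p0$. Expand the payoff around $\hat\theta$, where its gradient vanishes, to get

$$\Phi(\hat\theta)\le\Phi(\theta_0)+C\|\hat f\|_\infty|h|^2.$$

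The last term is $o_p(1)|h|^2$. It is also at most $CB_n|h|^2=CR|h|\,|\hat\theta-\theta_0|$. It is therefore $o_p(1)H(|h|)$. Combining this with (12) and (E3),

$$\Phi(\hat\theta)=o_p(R),\qquad |h|=O_p(\sqrt R).$$

For every fixed $q\in\mathcal F$, inequality (6) now reads

$$M_{\hat\theta}(q)=\tfrac12C_n(q,\hat\varphi)+o_p(1). \tag{13}$$

**Step 3: case (b).** Use $\|\hat f\|_\infty\to_p0$, the rates for $\tilde\theta$ and $\alpha_n$, and (E1):

$$C_n(q_a^*,\hat\varphi)=\sqrt n\,\mathbb E_n[q_a^{*\top}\rho(\theta_0)\rho(\theta_0)^\top\hat f]+o_p(1)=e_a^\top\Omega^{-1}\sqrt n\,\mathbb E[D^\top\hat f]+o_p(1).$$

The equilibrium condition is $\mathbb E_n[\nabla\rho(\hat\theta)^\top\hat f]=0$. Hence

$$\sqrt n\,\mathbb E[D^\top\hat f]=\sqrt n\,\mathbb E_n[\nabla\rho(\theta_0)^\top\hat f]+o_p(1)=o_p(1+|h|).$$

Also $M_{\hat\theta}(q_a^*)=G_n(q_a^*)+h_a+o_p(|h|)$. Substitution in (13) gives $h_a=-G_n(q_a^*)+o_p(1+|h|)$ for all $a$. This proves (2).

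**Step 4: the critic in case (a).** Call a quantity *negligible* if it is $O_p(n^{-c})$ for some $c>0$. Since $R=n^{o(1)}$, multiplication by a fixed power of $R$ preserves negligibility. Set

$$\mathcal N=\{u\in\mathcal F:\mathbb E[D^\top u]=0\},$$

and use the notation of Lemma 2 with $\alpha=\alpha_n$.

By the equilibrium condition and (E1), the vector $\kappa=\mathbb E[D^\top\hat\varphi]$ is $O_p(R(1+|h|)/\sqrt n)$, which is negligible. Put $w=\sum_a\kappa_aq_a$ and

$$\bar\varphi=\frac{R}{R+\|w\|}(\hat\varphi-w).$$

Then $\bar\varphi\in\mathcal N\cap R\mathcal K$, and $\|\bar\varphi-\hat\varphi\|\le2\|w\|$ is negligible. Since $\|M_{\hat\theta}\|_*=O_p(\sqrt R)$, the function $\bar\varphi$ attains $\Phi(\hat\theta)$ up to a negligible error.

Uniformly over $\varphi\in\mathcal N\cap R\mathcal K$,

$$M_{\hat\theta}(\varphi)=G_n(\varphi)+\mathbb E_n[\varphi^\top\nabla\rho(\theta_0)]h+O(R|h|^2/\sqrt n).$$

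The sample mean in the middle term has population mean zero, so that term is negligible by (E1). By (E4) and the pilot's rate, it follows that

$$M_{\hat\theta}(\varphi)-\tfrac14C_n(\varphi,\varphi)-\Lambda(G,\varphi)$$

is uniformly negligible on $\mathcal N\cap R\mathcal K$. Thus $\bar\varphi$ maximizes $\Lambda(G,\cdot)$ there up to a negligible error. By (10),

$$\|\hat\varphi-\varphi_R(G)\|_\Sigma\to_p0. \tag{14}$$

**Step 5: the transfer in case (a).** Fix $q\in\mathcal F$ with $\mathbb E[D^\top q]=e_a$. Then $M_{\hat\theta}(q)=G_n(q)+h_a+o_p(1)$. By (E1), the pilot's rate and (14),

$$C_n(q,\hat\varphi)=\langle q,\varphi_R(G)\rangle+4\alpha_n\langle\Sigma^{-1}q,\varphi_R(G)\rangle+o_p(1).$$

Lemma 2 shows that the middle term is $O_p(\alpha_n)$. Moreover, $q_a^*$ is orthogonal to $\mathcal N$, since $\langle q_a^*,u\rangle=e_a^\top\Omega^{-1}\mathbb E[D^\top u]$. So (13) becomes

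$$h_a+G_n(q_a^*)=-G_n(q-q_a^*)+\tfrac12\langle q-q_a^*,\varphi_R(G)\rangle+o_p(1).$$

For every $n$, each of the two terms on the right has second moment at most $\|q-q_a^*\|_\Sigma^2$. For the second term, this is Lemma 2.

We can make this distance arbitrarily small. Approximate $q_a^*$ by an element of $\mathcal F$, then restore the constraint $\mathbb E[D^\top q]=e_a$ with a small combination of $q_1,\dots,q_p$. The left side does not depend on $q$, so it is $o_p(1)$. ∎

### A.5 Proof of Theorem 3

**Common bounds.** Suppose $1\le R=o(\sqrt n)$ and $\|\tilde g\|=O_p(1)$. Put $\hat\varphi=\sqrt n\hat f$. The saddle inequality $U(\hat g,\hat f)\le U(g_0,\hat f)$ gives

$$\Phi(\hat g)+R\big(\|\hat g\|^2-\|g_0\|^2\big)\le G_n(\hat\varphi)-\tfrac14C_n(\hat\varphi,\hat\varphi)\le\Phi(g_0)=O_p(R).$$

Hence $\|\hat g\|=O_p(1)$ and $\Phi(\hat g)=O_p(R)$. By (7), $\|M_{\hat g}\|_*=O_p(\sqrt R)$. By (E1),

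$$\sup_{u\in\mathcal K}|\mathbb E[u(\hat g-g_0)]|\to_p0.$$

Balls of $\mathcal G$ are compact in the supremum norm, $\mathcal F$ is dense, and $T$ is injective. Therefore $\|\hat g-g_0\|_\infty\to_p0$. This proves the claim about the pilot.

The norm of $\mathcal G$ is lower semicontinuous under uniform convergence, so $\|\hat g\|\ge\|g_0\|-o_p(1)$. Consequently,

$$\Phi(\hat g)-o_p(R)\le G_n(\hat\varphi)-\tfrac14C_n(\hat\varphi,\hat\varphi)\le\Phi(g_0). \tag{15}$$

Perturbing $\hat g$ in a direction $v$ gives $\sqrt n|\mathbb E_n[\hat\varphi v]|\le2R\|\hat g\|\|v\|$. By (E1),

$$\sup_{\|v\|\le1}|\mathbb E[\hat\varphi v]|=O_p(R/\sqrt n). \tag{16}$$

For $q\in\mathcal Q\cap\mathcal F$, consistency and (E1) give $M_{\hat g}(q)=G_n(q)-\sqrt n\,\psi(\hat g-g_0)+o_p(1)$. Lemma 1 then yields

$$\big|\sqrt n\,\psi(\hat g-g_0)-G_n(q)+\tfrac12C_n(q,\hat\varphi)\big|\le\|q\|\,\Phi(\hat g)/R+o_p(1). \tag{17}$$

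**Case (a).** Here $\hat\varphi\in\mathcal K$. Compactness, (16) and $\mathcal N=\{0\}$ imply $\|\hat\varphi\|_\infty\to_p0$. By (E1) and (15), $\Phi(\hat g)\to_p0$. Since $\mathcal Q\cap\mathcal F=\{q^\circ\}$, inequality (17) proves (8).

**Case (b).** First let $R_n\to R\in[1,\infty)$. The pairs $(G_n,\hat\varphi)$ are tight in $\mathcal E\times C(\mathcal Z)$.

Uniformly over $\varphi\in\mathcal N\cap R_n\mathcal K$, (E1) gives $M_{\hat g}(\varphi)=G_n(\varphi)+o_p(1)$. Together with (15) and (E3), this implies

$$\Lambda(G_n,\hat\varphi)\ge\max_{\varphi\in\mathcal N\cap R_n\mathcal K}\Lambda(G_n,\varphi)-o_p(1),$$

where $\alpha=0$. By (16), every weak limit point $(G,\varphi)$ has $\varphi\in\mathcal N\cap R\mathcal K$. By continuity, $\varphi$ maximizes $\Lambda(G,\cdot)$ on that set. Hence

$$(G_n,\hat\varphi)\Rightarrow(G,\varphi_R(G)).$$

Similarly,

$$\Phi(g_0)/R_n\Rightarrow\gamma_R:=\max_{u\in\mathcal K}\{G(u)-\tfrac R4\|u\|_\Sigma^2\}.$$

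By (E2) and the continuity of $G$, we have $\gamma_R\downarrow0$ almost surely as $R\to\infty$.

The set $\mathcal Q\cap\mathcal F$ is a translate of $\mathcal N$, so $q^\circ$ is orthogonal to $\mathcal N$. Let $\Delta_n(R_n)=\sqrt n\,\psi(\hat g-g_0)-G_n(q^\circ)$. Equations (15) and (17) and Lemma 2 give, with expectations over the sample and $G$,

$$\limsup_n\mathbb E[|\Delta_n(R_n)|\wedge1]\le\beta(R):=\inf_{q\in\mathcal Q\cap\mathcal F}\Big\{2\|q-q^\circ\|_\Sigma+\mathbb E[(\|q\|\gamma_R)\wedge1]\Big\}.$$

The function $\beta$ is nonincreasing and tends to zero.

This bound holds along every convergent sequence of radii and every subsequence of sample sizes. We can therefore choose $n_1<n_2<\cdots$ such that

$$\sup_{R\in[j,j+1]}\mathbb E[|\Delta_n(R)|\wedge1]\le\beta(j)+1/j\qquad\text{for }n\ge n_j.$$

Set $\bar R_n=j$ for $n_j\le n<n_{j+1}$. If $R_n\to\infty$ and $R_n\le\bar R_n$, the last display applies with $j=\lfloor R_n\rfloor$. Thus $\Delta_n(R_n)\to_p0$.

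**Case (c).** Now $q^\circ=q^*$. By (15) and (E3), $\Phi(\hat g)=o_p(R)$. Lemma 1 and (E1) give

$$\mathbb E[\hat\varphi^2(Y-\tilde g)^2]\le4\Phi(\hat g)+O_p(R^2/\sqrt n)=o_p(R).$$

With probability tending to one, $\mathbb E[(Y-\tilde g)^2\mid Z]\ge\Sigma/2$. Thus $\|\hat\varphi\|_{L^2}=o_p(\sqrt R)$. Next,

$$C_n(q^*,\hat\varphi)=\mathbb E[\hat\varphi v_n]+\mathbb E[(\Sigma q^*-Tv_n)\hat\varphi]+O_p\big(\|\tilde g-g_0\|_{L^2}\|\hat\varphi\|_{L^2}+R/\sqrt n\big).$$

Every term is $o_p(1)$, by (16), Cauchy–Schwarz and the hypotheses. Inequality (17) proves (8). ∎

### A.6 Proof of Theorem 4

**The model.** Let $\ell\ge4$ be an absolute integer constant, fixed in Step 2. Let $S$ be a multiple of four with $S\ge\max(12\ell,7400^2)$.

With probability $1/2$, the instrument $Z$ is uniform on $[0,1]$. Otherwise it is uniform on the *sites* $\{2,\dots,S+1\}$. Let $J$ be the upper half of the sites, and put

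$$X=\mathbf 1\{Z\in J,\ Z\text{ even}\},\qquad X'=\mathbf 1\{Z\in J,\ Z\text{ odd}\}.$$

Let $Y=\varepsilon$ be a fair sign independent of $Z$. Take $\rho(\theta)=Y-\theta X$ and $\Theta=[-1,1]$. Then $\theta_0=0$, $\Sigma=1$ and $q^*=-8X$. Linear interpolation represents $q^*$ with at most $S$ ReLU units.

In this proof, functions are identified with their vectors of sample values. We write $u\cdot v$ and $|u|$ for the Euclidean product and norm in $\mathbb R^n$. Since $\varepsilon^2=1$ and $\mathcal S_k$ is a cone, the criterion is a positive multiple of $P(\varepsilon-\theta X)$, where

$$P(r)=\max_{f\in\mathcal S_k}\{2r\cdot f-|f|^2\},\qquad k=k_n.$$

The maximum is attained. Indeed, a hinge with its knot between consecutive sample points is, on the sample, a convex combination of the hinges at those points. So $\mathcal S_k$ restricts to a finite union of polyhedral cones. We represent maximizers using distinct knots in $(0,S+1)$ with nonzero coefficients.

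Let $\Pi$ project onto the functions of $Z$ supported on $J$, and put $r_0=\varepsilon-\Pi\varepsilon$. Fix $M$. In Steps 1 and 2, $f$ is any maximizer for $r=r_0+\Delta$, where $\Delta=\Pi\Delta$ and $|\Delta|\le M$. The conclusions hold simultaneously for all these choices, with probability tending to one. We may assume that every site has between $n/(3S)$ and $n/S$ observations.

**Step 1: at most five knots lie in $(1,\infty)$.** Given the instruments, $\mathcal S_k$ is contained in at most $(en/k)^k$ subspaces of dimension at most $2k+2$. These consist of the piecewise affine vectors on partitions of the ordered sample.

By the sub-Gaussian tail bound, a net and a union bound, the largest squared projection of $\varepsilon$ on these subspaces is $O_p(k\log(en/k))=o_p(n)$. Optimality under scaling gives $|f|^2=r\cdot f$, and $|r-\varepsilon|=O_p(1)$. Hence $|f|^2=o_p(n)$. In particular, $|f(Z_i)|>1/4$ at only $o_p(n)$ observations.

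Split the observations in $[0,1]$ into consecutive groups of a fixed size $\nu$. A fraction tending to $2^{-\nu}$ of the groups have only positive signs. With probability tending to one, some such group also has $|f(Z_i)|\le1/4$ throughout. Four knots produce a trapezoid equal to one on this group and zero at all other observations. Adding it raises the payoff by at least $\nu/2$.

Suppose $f$ has six or more knots in $(1,\infty)$. Replace them by two knots in $(1,2)$, chosen so that the function vanishes on $[2,\infty)$. Its values on $[0,1]$ are unchanged. The loss is at most the squared projection of $r$ on the site indicators, which is $O_p(1)$.

At least four knots have been freed, so we can add the trapezoid. Since $\nu$ is arbitrary, this contradicts optimality with probability tending to one.

**Step 2: a bound on $J$.** We claim that

$$|f\mathbf 1_J|\le2|\Delta|+\xi_n, \tag{18}$$

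where $\xi_n=O_p(1)$ depends only on the instruments and the signs outside $J$. In particular, it does not depend on $M$.

Start at the last knot in $(0,1]$, or at zero if there is none. Move to the next knot whenever it is within distance $\ell$. By Step 1, we stop at some $t\le1+5\ell$ such that $f$ is affine on $[t,t+\ell]$. This interval lies to the left of $J$.

Put $u=f\mathbf 1\{Z>t\}$ and $A=\max_{z\in[t,t+\ell]}|f(z)|$. The interval $(t,t+\ell]$ contains at least $\ell-1$ consecutive sites. As $f$ is affine there, an absolute constant $C_0$ satisfies

$$A^2\le\frac{C_0}{\ell}\sum_{\text{sites }z\in(t,t+\ell]}f(z)^2\le\frac{3C_0S}{\ell n}|u|^2.$$

Fix $\ell\ge6C_0$. Then $(n/S)A^2\le|u|^2/2$.

The residual $e=r-f$ is orthogonal to $1$, to $Z$, and to the hinges at the knots. If $t=0$, this gives $e\cdot u=0$. If $t$ is a knot, it gives $e\cdot u=f(t)\,e\cdot\mathbf 1\{Z>t\}$.

In the latter case, moving the knot slightly left or right cannot raise the payoff. So $e\cdot\mathbf 1\{Z>t\}$ and $e\cdot\mathbf 1\{Z\ge t\}$ have weakly opposite signs. Thus $|e\cdot\mathbf 1\{Z>t\}|\le|e\cdot\mathbf 1\{Z=t\}|$. In both cases,

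$$|e\cdot u|\le A\,|\varepsilon\cdot\mathbf 1\{Z=t\}|+\frac nSA^2\le O_p(1)|u|+\tfrac12|u|^2.$$

Now consider $r_0\cdot u$. The sites in $J$ contribute zero, and the other sites contribute $O_p(1)|u|$. If $t<1$, the interval $(t,1]$ contributes $O_p(\sqrt n)A=O_p(1)|u|$. This bound is uniform in $t$, by Kolmogorov's inequality for the ordered partial sums of $\varepsilon_i$ and $\varepsilon_iZ_i$.

All these $O_p$ factors involve only the instruments and the signs outside $J$. Substituting in $|u|^2=\Delta\cdot u+r_0\cdot u-e\cdot u$ proves (18).

**Step 3: comparing two maximizers.** Let $f_0$ be a maximizer for $r_0$. Use $f$ plus the best constant as a candidate for $r_0$. Since $(r-f)\cdot\mathbf 1=0$,

$$P(r_0)\ge P(r)-2\Delta\cdot f+(\Delta\cdot\mathbf 1)^2/n.$$

Exchange the roles of $r$ and $r_0$ and add the two inequalities. This gives

$$\Delta\cdot(f-f_0)\ge(\Delta\cdot\mathbf 1)^2/n. \tag{19}$$

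**Step 4: an event of positive probability.** Choose $C$ with $\liminf_n\mathbb P(\xi_n\le C)\ge1/2$. Then choose $M>200(C+9)$. Define

$$E_n=\{\xi_n\le C\}\cap\{|\Pi\varepsilon-MX'/\sqrt n|\le1\}.$$

Given the instruments, the two events are independent. In the orthonormal basis of site indicators, the coordinates of $\Pi\varepsilon$ converge to independent standard Gaussians. The conditional probability of the second event therefore tends to a positive constant. Hence $\liminf_n\mathbb P(E_n)>0$.

We work on $E_n$, discarding events of vanishing probability. Note that $|X|^2/n$ and $|X'|^2/n$ tend to $1/8$. Since $X\cdot X'=0$, we have $|X\cdot\varepsilon|\le|X|$, and so

$$|G_n(q^*)|=8|X\cdot\varepsilon|/\sqrt n\le3. \tag{20}$$

Take $\theta=4/\sqrt n$, so that $\Delta=\Pi\varepsilon-\theta X$. Then

$$|\Delta-MX'/\sqrt n|\le3,\qquad |\Delta|\le M,\qquad \Delta\cdot\mathbf 1/\sqrt n\ge M/10.$$

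By (18), $|f\mathbf 1_J|\le3M$ and $|f_0\mathbf 1_J|\le C$. Inequality (19) now gives

$$X'\cdot f/\sqrt n\ge M/100-C-9.$$

By Step 1, $f$ is affine on each of at most six runs of consecutive sites in $J$. The alternating sum of an affine sequence is at most twice its largest absolute term. Each site has $n/(2S)+o_p(n)$ observations. Therefore

$$|(X-X')\cdot f|\le\frac{7n}S\max_{z\in J}|f(z)|\le\frac{7n}S\sqrt{\frac{3S}n}\,3M\le\frac{M\sqrt n}{200}.$$

It follows that $X\cdot f/\sqrt n\ge M/200-C-9>0$. For every $\theta'<\theta$,

$$P(\varepsilon-\theta'X)\ge P(\varepsilon-\theta X)+2(\theta-\theta')X\cdot f>P(\varepsilon-\theta X).$$

Every minimizer thus satisfies $\sqrt n\,\hat\theta\ge4$. Together with (20), this proves the theorem. ∎
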